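# Optimal quantum learning and matching with any number of template copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ copies of an unknown input qubit and $K$ copies of each of $M$ unknown template qubits, all on the equator of the Bloch sphere. The task is to name the template closest to the input. Sasaki and Carlini solved this problem for $M=2$, $K=1$, both for a semiclassical machine, which measures the templates first, and for a fully quantum one. For $M=2$ we give the optimal learning strategy for every $K$. We prove that it must be entangled across the two templates exactly when $K\ge2$, which answers their question. We also prove that, for every $K$, the fully quantum machine is strictly better exactly when $N\ge2$. For every $M$ we then find the sharp large-sample behaviour. The relative loss of score is $1/(3N)+1/(3K)$ for the quantum machine and $1/(3N)+5/(12K)$ for the semiclassical one. Measuring the templates first thus costs 25% more template copies, whatever the number of classes.

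## I. Introduction

A classifier that must learn its classes from quantum samples cannot read those samples without disturbing them. Its performance may therefore depend on when they are measured, and on which of them are measured together. We compare three kinds of machine:

1. A *universal quantum* machine (QM) measures the input and all the templates jointly.
2. A *semiclassical* machine (SC) applies an arbitrary probability operator measure (POM) to the templates. It then applies to the input an arbitrary POM chosen from the result.
3. A *PPT* machine is a semiclassical machine for two templates whose learning POM elements have positive partial transpose across the templates. This includes all separable strategies, and so all strategies using local operations and classical communication. Collective operations on the copies of one template are allowed.

Quantum template matching was introduced in Ref. [1] for known templates. Sasaki and Carlini [2] replaced these by $K$ copies of unknown states. For two templates and $K=1$ they found the optimal QM and SC machines, observed that the former can be better, and showed that a product measurement is an optimal learning strategy. They left $K\ge2$ open. They also asked whether optimal learning might then require entanglement, although the templates are independent.

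Later work has mostly treated a different problem, in which the input is promised to equal one of the templates (see Ref. [3] for a review). For one input qubit, optimal asymptotic risks were obtained in Refs. [4,5], and quantum memory is unnecessary for uniformly distributed pure states [6]. For coherent states there is a gap between joint and estimation-based strategies [7]. The advantage of memory disappears when many independent inputs are classified [8]. Joint and local measurements of a relative angle were compared in Ref. [9]. We know of no solution of the questions of Ref. [2] for $K\ge2$.

We use the model of Ref. [2]. Let $|\theta\rangle=(|{\uparrow}\rangle+e^{i\theta}|{\downarrow}\rangle)/\sqrt2$. The machine receives
$$|\Psi\rangle=|f\rangle^{\otimes N}\otimes|g_1\rangle^{\otimes K}\otimes\cdots\otimes|g_M\rangle^{\otimes K},$$
with independent uniform phases. The answer $j$ earns the score $F_j=[1+\cos(f-g_j)]/2$. We write $\bar S^{\rm QM}$, $\bar S^{\rm SC}$ and $\bar S^{\rm PPT}$ for the optimal average scores.

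The distance from $f$ to the nearest template exceeds $x$ with probability $(1-x/\pi)^M$. A machine knowing all the phases would therefore score $\frac12+\Gamma_M$, where
$$\Gamma_M=\frac{M(M-1)}{2\pi^2}\int_0^\pi\Big(1-\frac x\pi\Big)^{M-2}\sin x\,dx,\qquad \Gamma_2=\frac2{\pi^2}.\tag{1}$$

We prove four statements. The first three concern $M=2$ and all $N,K\ge1$.

- **(A)** $\bar S^{\rm SC}=\frac12+R_N\|X\|_1$, with $X$ and $R_N$ given in Eqs. (4) and (5). A von Neumann measurement on the templates, independent of $N$, attains this score.
- **(B)** $\bar S^{\rm PPT}=\bar S^{\rm SC}$ if and only if $K=1$. There is an absolute constant $c>0$ such that, for all $K\ge2$,
$$\frac cK\le\bar S^{\rm SC}-\bar S^{\rm PPT}\le\frac{2}{\pi^2(K+1)}.$$
- **(C)** $\bar S^{\rm QM}>\bar S^{\rm SC}$ if and only if $N\ge2$.
- **(D)** For every fixed $M\ge2$, as $N,K\to\infty$ at arbitrary relative rates,
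$$\bar S^{\rm QM}=\frac12+\Gamma_M\Big(1-\frac1{3N}-\frac1{3K}\Big)+o\Big(\frac1N+\frac1K\Big),\tag{2}$$
$$\bar S^{\rm SC}=\frac12+\Gamma_M\Big(1-\frac1{3N}-\frac5{12K}\Big)+o\Big(\frac1N+\frac1K\Big).\tag{3}$$

Statements (A) and (B) are proved in Sec. II, (C) in Sec. III and (D) in Sec. IV.

## II. Semiclassical Matching Machine

In this section and the next, $M=2$. In the occupation number basis of the symmetric subspace,
$$|\theta\rangle^{\otimes n}=\sum_{k=0}^n\sqrt{p_k}\,e^{ik\theta}|k\rangle,\qquad p_k=2^{-n}\binom nk .$$
Averaging the projector on this state with the weights $1$ and $e^{-i\theta}$ gives, respectively,
$$C_n=\sum_kp_k|k\rangle\langle k|,\qquad A_n=\sum_ka_k|k+1\rangle\langle k|,\qquad a_k=\sqrt{p_kp_{k+1}}.$$

The score operators $W_j=\mathbb E\,F_j|\Psi\rangle\langle\Psi|$ have trace $\frac12$ and satisfy $W_1-W_2=H/4$, where
$$H=A_N^\dagger\otimes X+A_N\otimes X^\dagger,\qquad X=A_K\otimes C_K-C_K\otimes A_K.\tag{4}$$
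A POM $\{\Pi_1,\Pi_2\}$ with $Z=\Pi_1-\Pi_2$ thus scores $\frac12+\frac18{\rm Tr}\,ZH$. We also put
$$B=A_N+A_N^\dagger,\qquad J={\rm sgn}\,B,\qquad R_N=\tfrac18\|B\|_1.\tag{5}$$
Tracing out all but one input copy gives $R_N\ge\frac18$. The bound $\|B\|_1\le\mathbb E|2\cos f|$ gives $R_N\le\frac1{2\pi}$.

### A. The optimal learning strategy

Let $\{\mu_i\}$ be the learning POM; sums over $i$ may be integrals. The whole machine has $Z=\sum_iZ_i\otimes\mu_i$ with $-I\le Z_i\le I$. Write ${\rm Tr}\,\mu_iX=\zeta_i|{\rm Tr}\,\mu_iX|$ with $|\zeta_i|=1$, and let $V_i=\sum_k\zeta_i^{-k}|k\rangle\langle k|$. Then
$${\rm Tr}\,ZH=\sum_i|{\rm Tr}\,\mu_iX|\;{\rm Tr}\,(Z_iV_iBV_i^\dagger).$$
The best classifier is $Z_i=V_iJV_i^\dagger$. This is the optimal classifier for a suitable pair of known templates, so our class of machines has the same optimum as the class used in Ref. [2]. The resulting score is
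$$\frac12+R_N\sum_i|{\rm Tr}\,\mu_iX|=\frac12+R_N{\rm Tr}\,T^\dagger X,\qquad T=\sum_i\zeta_i\mu_i.\tag{6}$$

We maximize this by polar decomposition, a device known from Bayesian phase estimation [10]. The Cauchy–Schwarz inequality gives $\|T\|\le1$, so ${\rm Tr}\,T^\dagger X\le\|X\|_1$.

Conversely, let $X=U|X|$, where $U$ is the polar partial isometry. Extend $U$ to a unitary, and let $\{|e_i\rangle\}$ be an orthonormal eigenbasis of the extension. Then $|\langle e_i|X|e_i\rangle|=\langle e_i||X||e_i\rangle$, and these numbers add up to $\|X\|_1$. Hence $\mu_i=|e_i\rangle\langle e_i|$ is optimal, and
$$\bar S^{\rm SC}=\tfrac12+R_N\|X\|_1 .\tag{7}$$
This proves (A). For $K=1$ one has $\|X\|_1=1/\sqrt2$, in agreement with Ref. [2].

The operator $X$ has a simple block structure. Let $\mathcal H_s$ be spanned by the template vectors $|k,l\rangle$ with $k+l=s$. Then $X$ maps $\mathcal H_s$ to $\mathcal H_{s+1}$ by the bidiagonal matrix
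$$X|k,l\rangle=p_kp_l\big(r_k|k+1,l\rangle-r_l|k,l+1\rangle\big),\qquad r_k=\sqrt{\frac{K-k}{k+1}}.\tag{8}$$
This block is injective for $s<K$, as one sees from the largest $k$ occurring in a vector. The reflection $(k,l)\mapsto(K-k,K-l)$ exchanges $X$ and $X^\dagger$, so the block is surjective for $s\ge K$.

### B. Entanglement is necessary for every $K\ge2$

For $K=1$, measuring $\sigma_x$ on one template and $\sigma_y$ on the other gives $\sum_i|{\rm Tr}\,\mu_iX|=1/\sqrt2$, which is optimal [2]. We now show that no PPT measurement is optimal for larger $K$.

Let $\Theta$ be the antiunitary with $\Theta|l\rangle=|K-l\rangle$. Let $\tau$ be the linear map $Y\mapsto\Theta Y^\dagger\Theta$ applied to the second template, that is,
$$\langle k,l|Y^\tau|k',l'\rangle=\langle k,K-l'|Y|k',K-l\rangle.\tag{9}$$
This is a partial transposition followed by a local unitary. It preserves the Hilbert–Schmidt product, and $X^\tau=X$ because $p_l=p_{K-l}$.

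If $\{\mu_i\}$ is PPT, then $\{\mu_i^\tau\}$ is also a POM. So both $T$ and $T^\tau$ are contractions. Keeping only their blocks $\mathcal H_s\to\mathcal H_{s+1}$ is an average over phase rotations, with weights of modulus one. This operation does not increase norms, commutes with $\tau$ and preserves ${\rm Tr}\,T^\dagger X$. We may then replace $T$ by $(T+T^\tau)/2$. Therefore
$$\bar S^{\rm SC}-\bar S^{\rm PPT}\ge R_ND_K,\qquad D_K=\|X\|_1-\max_T{\rm Re\,Tr}\,T^\dagger X,\tag{10}$$
where $T$ ranges over the compact set of contractions with $T=T^\tau$ and $T\mathcal H_s\subset\mathcal H_{s+1}$.

From now on $T$ denotes a maximizer. Expanding the square and using $T^\dagger T\le I$ gives
$$\big\|(T-U)|X|^{1/2}\big\|_2^2\le2D_K.\tag{11}$$
The same holds with $T,U,X$ replaced by their adjoints.

Suppose that $D_K=0$ for some $K\ge2$. Every block of $X$ is injective or surjective, so Eq. (11) and its adjoint version force $T=U$. Hence $U=U^\tau$.

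For the rest of this subsection we conjugate by $(-1)^l$. This commutes with $\tau$ and turns the minus sign in Eq. (8) into a plus. The first two blocks of $U$ follow by separating symmetric and antisymmetric vectors:
$$U|0,0\rangle=\frac{|1,0\rangle+|0,1\rangle}{\sqrt2},\qquad U(|1,0\rangle-|0,1\rangle)=|2,0\rangle-|0,2\rangle,$$
$$U(|1,0\rangle+|0,1\rangle)=\alpha(|2,0\rangle+|0,2\rangle)+\sqrt2\beta|1,1\rangle,$$
where
$$\alpha=\sqrt{\frac{K-1}{5K-1}},\qquad\beta=\sqrt{\frac{4K}{5K-1}}.$$
The identity $U=U^\tau$ carries these entries to the middle block:
$$\langle1,K|U|0,K\rangle=\frac1{\sqrt2},\qquad\langle1,K|U|1,K-1\rangle=\frac\beta{\sqrt2},\qquad\langle2,K-1|U|0,K\rangle=\frac{\alpha-1}2.$$
On the other hand,
$$4^KX|0,K\rangle=\sqrt K|1,K\rangle,\qquad4^KX|1,K-1\rangle=K^2\big(r_1|2,K-1\rangle+K^{-1/2}|1,K\rangle\big).$$

The matrix $X^\dagger U=|X|$ is Hermitian. Equating its two entries between $|0,K\rangle$ and $|1,K-1\rangle$ gives
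$$\beta=K\Big[1-\tfrac12(1-\alpha)\sqrt{K(K-1)}\Big].\tag{12}$$
This equation fails for every $K\ge2$:

- For $K=2$ it reads $2\sqrt2/3=2-2\sqrt2/3$.
- For $K=3$ its two sides are $0.92\ldots$ and $0.71\ldots$.
- For $K\ge4$ its right side is negative, since $\alpha<0.4$ for $K=4$ and $\alpha<0.45$ for all $K$.

We conclude that $D_K>0$ for all $K\ge2$.

### C. The size of the entanglement advantage

For the upper bound in (B), apply the canonical phase measurement [11] to each template separately. This gives $\sum_i|{\rm Tr}\,\mu_iX|=\frac4\pi\sum_ka_k$, where
$$1-\sum_ka_k=\frac12\sum_{k=0}^{K+1}(\sqrt{p_k}-\sqrt{p_{k-1}})^2\le\frac12\sum_{k=0}^{K+1}\frac{(p_k-p_{k-1})^2}{p_k+p_{k-1}}=\frac1{K+1}.$$
The bound follows because $\|X\|_1\le\mathbb E|e^{-ig_1}-e^{-ig_2}|=4/\pi$ and $R_N\le1/(2\pi)$.

For the lower bound it remains to show that $\liminf KD_K>0$. Suppose instead that $KD_K\to0$ along a subsequence. We shall show that $T$ then has a limit which cannot be invariant under $\tau$.

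*The continuum limit of $X$.* Put $h=2/\sqrt K$ and $\xi_k=(2k-K)/\sqrt K$. Identify $|k\rangle$ with the normalized indicator function of the interval of length $h$ centred at $\xi_k$. The two templates then live in $L^2(\mathbb R^2)$, and we extend operators by zero.

Let $\varphi$ be the standard normal density. Uniformly for bounded $\xi_k$,
$$p_k/h=\varphi(\xi_k)+o(1),\qquad\sqrt{p_{k\mp1}/p_k}=1\pm h\xi_k/2+O(h^2).\tag{13}$$
For $\Phi\in C_c^\infty(\mathbb R^2)$ let $\Phi_K=h\sum_{k,l}\Phi(\xi_k,\xi_l)|k,l\rangle$, and put $\tilde X=h^{-3}X$. Equations (8) and (13) give
$$\Phi_K\to\Phi,\qquad\tilde X\Phi_K\to G\Phi,\qquad\tilde X^\dagger\Phi_K\to-G\Phi,\tag{14}$$
uniformly and with bounded supports. Here
$$G=\sqrt{\varphi(\xi)\varphi(\eta)}\;(\partial_\eta-\partial_\xi)\,\sqrt{\varphi(\xi)\varphi(\eta)}.$$

Set $\xi_\pm=(\eta\pm\xi)/\sqrt2$ and $Y(x)=\int_0^xe^{t^2/2}dt$. We change variables unitarily from $\xi_-$ to $y=Y(\xi_-)$; a similar substitution is used in Ref. [12]. The operator $G$ becomes a positive multiple of $e^{-\xi_+^2/2}\partial_y$. This generates a shear flow preserving $C_c^\infty(\mathbb R^2)$, so it is essentially skew-adjoint there. Its closure has trivial kernel and dense range.

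The polar factor $\mathcal U$ of $G$ is, up to sign, the Hilbert transform in $y$. Thus $\mathcal U$ acts trivially on $\xi_+$, and its kernel in $\xi_-$, away from the diagonal, is
$$\mathcal K(x,x')=\pm\frac{e^{(x^2+x'^2)/4}}{\pi[Y(x)-Y(x')]}.\tag{15}$$

By Eq. (14),
$$\begin{pmatrix}0&\tilde X^\dagger\\\tilde X&0\end{pmatrix}\longrightarrow\begin{pmatrix}0&-G\\G&0\end{pmatrix}$$
in the graph sense on a core, hence in the strong resolvent sense. Bounded continuous functions of these operators therefore converge strongly [13]. So does the sign function, because the limit has no spectral mass at zero. Hence $U\to\mathcal U$ strongly.

*The limit of $T$.* Write $\tilde X^\dagger\Phi_K=|\tilde X|^{1/2}v$ with $v=|\tilde X|^{1/2}U^\dagger\Phi_K$. Denote components in $\mathcal H_s$ by a subscript $s$. Then
$$\|v_s\|^2\le\|(\Phi_K)_{s+1}\|\,\|(\tilde X^\dagger\Phi_K)_s\|=O(h)$$
uniformly in $s$, since each vector on the right has $O(1/h)$ nonzero coefficients of size $O(h)$. Applying Eq. (11) block by block, we obtain
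$$\|(T-U)\tilde X^\dagger\Phi_K\|^2\le2h^{-3}D_K\max_s\|v_s\|^2=O(KD_K)\to0.$$
The vectors $G\Phi$ are dense, so $T\to\mathcal U$ strongly as well.

*The contradiction.* In our embedding $(\Theta b)(\eta)=\overline{b(-\eta)}$ for every $K$. Hence $T=T^\tau$ passes to the limit:
$$\langle a\otimes b|\mathcal U|a'\otimes b'\rangle=\langle a\otimes\Theta b'|\mathcal U|a'\otimes\Theta b\rangle.$$
The operator $\mathcal U$ commutes with the translations $(\xi,\eta)\mapsto(\xi+t,\eta+t)$, and $\Theta$ reverses translations. By the last identity, $\mathcal U$ also commutes with $(\xi,\eta)\mapsto(\xi+t,\eta-t)$.

It follows that $\mathcal K(x+1,x)$ is a nonzero constant. But $Y(x+1)-Y(x)\ge\frac14e^{(x+3/4)^2/2}$ for $x\ge0$, so Eq. (15) gives $\mathcal K(x+1,x)=O(e^{-x/4})$ as $x\to\infty$. This is a contradiction.

Together with Sec. II B, this shows $\inf_{K\ge2}KD_K>0$. Since $R_N\ge\frac18$, Eq. (10) completes the proof of (B).

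## III. Universal Quantum Matching Machine

When every measurement is allowed, the Helstrom choice $Z={\rm sgn}\,H$ is optimal [2,11], and
$$\bar S^{\rm QM}=\tfrac12+\tfrac18\|H\|_1.\tag{16}$$
We can compare this with Eq. (7) without diagonalizing $H$.

For $N=1$ we have $H=\frac12(|0\rangle\langle1|\otimes X+|1\rangle\langle0|\otimes X^\dagger)$. Thus $\|H\|_1=\|X\|_1$. Since $R_1=\frac18$, the two scores are equal for every $K$.

Let $N\ge2$, and suppose that the optimal semiclassical observable $Z=\sum_iV_iJV_i^\dagger\otimes\mu_i$ attains Eq. (16). Then $ZH=|H|$.

Take $|v\rangle=|1\rangle\otimes|0,0\rangle$ and $x_0=\|X|0,0\rangle\|>0$. With $a_k$ now referring to the input,
$$H|v\rangle=a_0|0\rangle\otimes X|0,0\rangle,\qquad H^2|v\rangle=a_0^2x_0^2|v\rangle.$$
With $T$ as in Eq. (6), it follows that
$$a_0x_0=\langle v|ZH|v\rangle=a_0\langle1|J|0\rangle\,\langle0,0|T^\dagger X|0,0\rangle.$$
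This requires $|\langle1|J|0\rangle|\ge1$. However, $B|0\rangle=a_0|1\rangle$ gives
$$0\le a_0\langle1|J|0\rangle=\langle0||B||0\rangle\le\langle0|B^2|0\rangle^{1/2}=a_0.$$
Equality in the last inequality would make $|0\rangle$ an eigenvector of $B^2$, whereas $\langle2|B^2|0\rangle=a_0a_1\ne0$. So $|\langle1|J|0\rangle|<1$, a contradiction. This proves (C).

### A. Example: $N=K=2$

For $N=2$ we have $R_2=\frac18$, and $H$ couples the input vector $|1\rangle$ only to $|0\rangle$ and $|2\rangle$. Hence, for every $K$,
$$\bar S^{\rm QM}=\frac12+\frac{\sqrt2}{16}{\rm Tr}\,(X^\dagger X+XX^\dagger)^{1/2}.$$
For $K=2$, the nonzero singular values of $16X$ are $2$, $\sqrt2$ and $3\sqrt2$, each occurring twice. The nonzero eigenvalues of $256(X^\dagger X+XX^\dagger)$ are $2,2,4,4,4,22,22,36$. Therefore
$$\bar S^{\rm SC}=\frac12+\frac{1+2\sqrt2}{32}\approx0.6196,\qquad\bar S^{\rm QM}=\frac12+\frac{1+3\sqrt2+\sqrt{11}}{64}\approx0.6337.$$
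By (B) and (C), this is the smallest case in which the three kinds of machine have three different scores.

## IV. Matching with Many Samples

We now allow any fixed $M\ge2$ and prove (D). For large samples, errors occur only when two templates are almost tied, and the machine must then decide the sign of a small displacement. We first solve this local problem and then sum over the possible ties. Localization by a preliminary measurement, followed by a Gaussian approximation, is a standard method of quantum statistics [4,14].

### A. A Gaussian threshold problem

Let $|u\rangle\in L^2(\mathbb R)$ be the coherent state $\varphi(\xi)^{1/2}e^{iu\xi/2}$. In this state the quadrature $\hat x=-2i\partial_\xi$ is normal with mean $u$ and variance 1. Let $u$ be centred normal with variance $\sigma^2$, and put
$$\rho=\mathbb E|u\rangle\langle u|,\qquad Q=\mathbb E\,u|u\rangle\langle u|,\qquad\omega=\sqrt{1+\sigma^2}.$$

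The state $\rho$ is Gaussian, with uncorrelated quadratures $\xi$ and $\hat x$ of variances $1$ and $\omega^2$. It is therefore thermal for the mode $\hat a=(\omega^{1/2}\xi+i\omega^{-1/2}\hat x)/2$, with eigenvalues
$$\rho_k=(1-q)q^k,\qquad q=\frac{\omega-1}{\omega+1}.$$
Gaussian integration by parts gives $Q=\frac{i\sigma^2}2[\xi,\rho]$. In the number basis, $Q$ thus has nonzero entries only next to the diagonal, with
$$|Q_{k,k+1}|^2=\frac{\sigma^4}{4\omega}(k+1)(\rho_k-\rho_{k+1})^2.$$

We use an identity of Hirche and Tomamichel, which rests on Frenkel's integral formula for the relative entropy [15]. For a positive definite matrix $\rho$ and a traceless Hermitian matrix $Q$, written in an eigenbasis of $\rho$,
$$\int_{\mathbb R}\big(\|t\rho+Q\|_1-|t|\,{\rm Tr}\rho\big)dt=\sum_{k,l}|Q_{kl}|^2\frac{\ln\rho_k-\ln\rho_l}{\rho_k-\rho_l},\tag{17}$$
where the quotient means $1/\rho_k$ if $\rho_k=\rho_l$. When $\rho$ and $\rho+Q$ are full-rank states, this is Lemma 2.5 together with Eq. (2.62) of Ref. [16]. The general case follows by rescaling $\rho$ and $Q$.

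Apply Eq. (17) to the truncations of our $\rho$ and $Q$ in the number basis. The integrand is twice the trace of the negative part of $|t|\rho\pm Q$, so it increases with the truncation. Monotone convergence gives
$$\chi\equiv\int_{\mathbb R}\big(\|t\rho+Q\|_1-|t|\big)dt=\frac{\sigma^4}{2\omega}\ln\frac{\omega+1}{\omega-1}.\tag{18}$$

We also need Personick's bound [17]. In the $\hat x$ representation one checks that $Q=\frac{\sigma^2}{2\omega^2}(\hat x\rho+\rho\hat x)$. For any POM $\{\mu_i\}$, the Cauchy–Schwarz inequality then shows that the posterior mean $\bar u$ satisfies
$$\mathbb E\,\bar u^2=\sum_i\frac{({\rm Tr}\,\mu_iQ)^2}{{\rm Tr}\,\mu_i\rho}\le\frac{\sigma^4}{\omega^4}{\rm Tr}\,\rho\hat x^2=\frac{\sigma^4}{\omega^2}.\tag{19}$$
Equality holds when $\hat x$ is measured.

Define $d=\sigma^2-\chi$ and $d'=\sigma^2-\sigma^4/\omega^2$. Since $\chi=\sigma^4[\omega^{-2}+\frac13\omega^{-4}+O(\omega^{-6})]$,
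$$d\to\tfrac23,\qquad d'\to1\qquad(\sigma\to\infty).\tag{20}$$

Now take $M+1$ independent modes with displacements $u=(u_0,\dots,u_M)$. Given a vector $v$ and a threshold $t$, a decision $z=\pm1$ has the loss
$$\mathcal L(t)=\mathbb E\big[\,|t+v\cdot u|-z(t+v\cdot u)\big].$$
The trivial decision $z={\rm sgn}\,t$ has the loss $\mathcal L_0(t)=\mathbb E|t+v\cdot u|-|t|$. For any centred random variable $Y$ one has $\int(\mathbb E|t+Y|-|t|)dt=\mathbb EY^2$. Hence $\int\mathcal L_0\,dt=\sigma^2|v|^2$.

An orthogonal transformation of the modes puts $v\cdot u/|v|$ into one mode and leaves the others independent of it. The best unrestricted measurement therefore achieves $\mathbb E\,z(t+v\cdot u)=\|t\rho+|v|Q\|_1$. By Eq. (18), its loss satisfies
$$\int\mathcal L(t)\,dt=d\,|v|^2.\tag{21}$$

Suppose instead that modes $1,\dots,M$ are measured first, by a POM *not depending on $t$*. Let $Y$ be the resulting posterior mean of $\sum_{j\ge1}v_ju_j$. The best subsequent measurement of mode 0 achieves $\mathbb E\|(t+Y)\rho+v_0Q\|_1$. Hence
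$$\int\mathcal L\,dt=\sigma^2|v|^2-v_0^2\chi-\mathbb EY^2.$$
Using Eq. (19), after an orthogonal transformation of modes $1,\dots,M$, we find
$$\int\mathcal L(t)\,dt\ge d\,v_0^2+d'\sum_{j\ge1}v_j^2.\tag{22}$$
Equality holds if $\hat x$ is measured on each of those modes.

In both cases $0\le\mathcal L\le\mathcal L_0$. So the integrals over $|t|>L$ tend to zero as $L\to\infty$, uniformly in the first POM.

### B. Side information

Write $\theta=(\theta_0,\dots,\theta_M)=(f,g_1,\dots,g_M)$, $n_0=N$ and $n_j=K$ for $j\ge1$. For either machine, call $\Delta=\frac12+\Gamma_M-\bar S$ the *regret*.

Fix $\sigma$. We give the machine, free of charge, a rough estimate $y_i$ of each $\theta_i$. It is the azimuth of the outcome of the covariant POM $(m_i+1)(|\psi\rangle\langle\psi|)^{\otimes m_i}d\psi$ on the Bloch sphere [11], applied to $m_i=\lceil2n_i/\sigma^2\rceil$ extra copies. In the semiclassical case the learning POM may depend on $y_1,\dots,y_M$, but only the classifier sees $y_0$.

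Let $\tilde\Delta$ be the optimal regret with this help. A machine can ignore the estimates, and a machine holding the extra copies can produce them. Thus, in both cases,
$$\Delta(N+m_0,K+m_1)\le\tilde\Delta(N,K)\le\Delta(N,K).\tag{23}$$

By covariance, $y$ is uniform and independent of the error $\delta=\theta-y\in(-\pi,\pi]^{M+1}$. The angle $\gamma_i$ between the true and the estimated Bloch vector satisfies
$$\Pr[\sin^2(\gamma_i/2)>x]=(1-x)^{m_i+1}.$$
The direction of this error is uniform, and $|\delta_i|\le2\gamma_i$. Hence the independent variables $u_i=\sqrt{n_i}\,\delta_i$ converge in law to centred normals of variance $\sigma^2$, and all their moments stay bounded.

Given $y$, rotate system $i$ by $-y_i$ and embed it in $L^2(\mathbb R)$ as in Sec. II C. Up to a phase, its state is $\sum_k\sqrt{p_k}\,e^{iu_i\xi_k/2}|k\rangle$. By Eq. (13), this converges in norm to $|u_i\rangle$, uniformly for bounded $u_i$. The averages of the total state with the weights $1,u_0,\dots,u_M$ therefore converge in trace norm to those of Sec. IV A.

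Every POM on an embedded space extends to $L^2$, and every POM on $L^2$ compresses to the embedded space. Both operations respect the semiclassical order of measurements. Consequently the finite and the Gaussian threshold problems have the same losses up to $o(1)$, uniformly over strategies and over bounded $t$.

### C. Summing over the ties

Put $\epsilon^2=1/N+1/K$. It suffices to consider sequences along which $1/(N\epsilon^2)\to\nu$ and $1/(K\epsilon^2)\to\kappa$. Constants below may depend on $M$ and $\sigma$.

Since
$$F_j-F_k=\sin\frac{\theta_j-\theta_k}2\,\sin\Big(\theta_0-\frac{\theta_j+\theta_k}2\Big),\tag{24}$$
ties occur on finitely many *walls* $\ell(\theta)=0\pmod{2\pi}$. Each pair $j<k$ has two walls:

- a *coincidence wall*, with $\ell=\theta_j-\theta_k$;
- a *midpoint wall*, with $\ell=\theta_j+\theta_k-2\theta_0$.

These linear forms are pairwise linearly independent. We write $|\ell|$ for the distance from $\ell$ to $2\pi\mathbb Z$.

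*Reduction to the walls.* Let $r(y)\ge0$ be the regret of a strategy conditional on $y$. We may assume that its final measurement is optimal given the classical data. Then it does at least as well as the rule that treats $y$ as exact. That rule loses nothing unless $|\ell(y)|\le4\|\delta\|_\infty$ for some wall, and it never loses more than $2\|\delta\|_\infty$. The moment bounds on $u$ give
$$r(y)\le C\epsilon\sum_\ell\big(1+|\ell(y)|/\epsilon\big)^{-2}.\tag{25}$$

Fix $L\ge1$ and consider the tubes $|\ell(y)|\le L\epsilon$. By Eq. (25), the region outside all tubes contributes $O(\epsilon^2/L)$ to $\mathbb E\,r$. The intersections of two tubes contribute $O(L^2\epsilon^3)$.

Parametrize each tube by $y=w+\epsilon t\,b_\ell$, where $w$ lies on the wall and $\ell(b_\ell)=1$. In terms of the coordinate vectors $e_i$, we choose $b_\ell=e_j$ for a coincidence wall and $b_\ell=-e_0/2$ for a midpoint wall. With $dw$ the uniform probability measure on the wall,
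$$\frac{\mathbb E\,r}{\epsilon^2}=\frac1{2\pi}\sum_\ell\int dw\int_{-L}^L\frac{r(w+\epsilon tb_\ell)}\epsilon\,dt+O(1/L)+O(L^2\epsilon).\tag{26}$$

Almost every $w$ lies on one wall only. At such a point there are two possibilities. If a single template is nearest, the comparison rule above gives $r=o(\epsilon)$. Otherwise the nearest templates are exactly the pair $j,k$ belonging to the wall, and we call $w$ *active*.

At an active point, replacing all answers other than $j,k$ by $j$ can lower the score only by $o(\epsilon)$. Equation (24) gives, in mean and uniformly for $|t|\le L$,
$$F_j-F_k=\epsilon\lambda(w)(t+v\cdot u)+o(\epsilon),\qquad|\lambda(w)|=\tfrac12|\sin(w_0-w_j)|.$$
Here
$$v=\sqrt\kappa\,(e_j-e_k)\quad\text{(coincidence)},\qquad v=\sqrt\kappa\,(e_j+e_k)-2\sqrt\nu\,e_0\quad\text{(midpoint)}.$$
By Sec. IV B, we may therefore optimize with $r/\epsilon$ replaced by $\frac12|\lambda(w)|\mathcal L(t)$. For fixed $w$ the error is $o(1)$, uniformly over strategies.

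On either type of wall, $|w_0-w_j|$ is uniform on $[0,\pi]$, and the other $M-2$ templates are independent and uniform. The total weight of each type in Eq. (26) is therefore
$$\binom M2\frac1{4\pi}\int_{\rm active}|\lambda|\,dw=\binom M2\frac1{8\pi^2}\int_0^\pi\Big(1-\frac x\pi\Big)^{M-2}\sin x\,dx=\frac{\Gamma_M}8.\tag{27}$$

*The universal machine.* Its measurement can be optimized separately for each $y$, so Eq. (21) applies on all walls. Equation (25) permits dominated convergence in $w$. Letting $\epsilon\to0$ and then $L\to\infty$, we obtain
$$\frac{\tilde\Delta^{\rm QM}}{\epsilon^2}\to\frac{\Gamma_M}8\big[2\kappa d+(2\kappa+4\nu)d\big].\tag{28}$$

*The semiclassical machine, lower bound on the regret.* On coincidence walls it cannot do better than Eq. (21). On a midpoint wall, varying $t$ at fixed $w$ changes only $y_0$. The learning POM therefore does not depend on $t$, and Eq. (22) applies. Fatou's lemma in $w$, followed by $L\to\infty$, gives
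$$\liminf\frac{\tilde\Delta^{\rm SC}}{\epsilon^2}\ge\frac{\Gamma_M}8\big[2\kappa d+2\kappa d'+4\nu d\big].\tag{29}$$

*The semiclassical machine, a strategy attaining the bound.* Use the following learning rule, with each Gaussian POM compressed to the embedded space.

- If exactly one pair of templates has $|y_j-y_k|\le L\epsilon$, perform the optimal test of the sign of $t+v\cdot u$ for that coincidence wall. This test involves only the templates, and $t$ is known from $y_j-y_k$.
- Otherwise measure $\hat x$ on every template.

Then use the best classifier. For almost every $w$ and all small $\epsilon$, the first case applies on a coincidence wall and attains Eq. (21). Likewise, the second case applies on a midpoint wall and attains Eq. (22). Dominated convergence, followed by $L\to\infty$, shows that $\tilde\Delta^{\rm SC}/\epsilon^2$ converges to the right side of Eq. (29).

*Removing the side information.* The right inequality in Eq. (23) bounds $\liminf\Delta/\epsilon^2$ from below by the limits just found. Now apply the left inequality with $N$ and $K$ replaced by
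$$\Big\lfloor\frac{N-1}{1+2/\sigma^2}\Big\rfloor\quad\text{and}\quad\Big\lfloor\frac{K-1}{1+2/\sigma^2}\Big\rfloor.$$
Since spare copies can be discarded, this bounds $\limsup\Delta/\epsilon^2$ from above by $1+2/\sigma^2$ times the same limits. Finally let $\sigma\to\infty$ and use Eq. (20):
$$\frac{\Delta^{\rm QM}}{\epsilon^2}\to\Gamma_M\Big(\frac\nu3+\frac\kappa3\Big),\qquad\frac{\Delta^{\rm SC}}{\epsilon^2}\to\Gamma_M\Big(\frac\nu3+\frac{5\kappa}{12}\Big).$$
This proves (D).

## V. Concluding remarks

In binary matching, two resources have separate thresholds. Entanglement between the templates helps exactly when each template comes in at least two copies. Keeping the templates in quantum memory helps exactly when the input comes in at least two copies. The separable solution found in Ref. [2] is thus peculiar to $K=1$.

For large samples with $N/K$ bounded away from zero, Eqs. (2) and (3) give
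$$\bar S^{\rm QM}-\bar S^{\rm SC}\sim\frac{\Gamma_M}{12K}.$$
With the same input, the semiclassical machine then needs $(5/4+o(1))K$ copies of each template to match a universal machine holding $K$. This ratio does not depend on $M$.

The proof shows where the ratio comes from. Testing a known threshold directly costs only $2/3$ of the regret of estimating first and comparing afterwards. Half of the template uncertainty concerns nearly coincident templates, and there the threshold is already known at the learning stage. The other half concerns the midpoint of two templates. There the threshold is set by the input, which the learner has not seen. The ratio is therefore $(\frac23+1)/(\frac23+\frac23)=\frac54$.

Some questions remain. The finite-sample optima are given as trace norms of explicit matrices, and we have no closed form for their spectra at general $K$. Statement (B) fixes the order of the entanglement advantage but not its coefficient, which may differ between PPT, separable and local strategies. For $M\ge3$ our results are asymptotic only.
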